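\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\matH}{\mathbf{H}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}

\title{The Optimal Dimension Dependence of\\ Certified Adversarial Robustness}
\author{Claude}
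\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified defenses prove that no small perturbation can change a prediction, but their guarantees lag behind the robustness observed in experiments. We ask how much of this gap is unavoidable when the classifier and the certification method can both be chosen freely, and we determine its exponent. For $\ell_\infty$ attacks, we construct tasks on $[0,1]^d$ on which a ReLU network of polynomial size is perfectly robust at radius $0.49$, while no efficient method can certify \emph{any} classifier noticeably above chance at radius $d^{-1/2+\delta}$. This holds with unlimited data and training time. It assumes only $\NP\not\subseteq\Ppoly$, which is also necessary. Randomized smoothing loses a factor of $O(\sqrt d)$ in the radius, so its dimension dependence is essentially optimal among all certification methods. For $\ell_p$ attacks the optimal exponent is $\max\{1/2,1/p\}$. The lower bounds extend to methods that only have to check a supplied proof, unless $\NP\subseteq\coNPpoly$, and to efficiently samplable tasks, if one-way functions exist. On these tasks, every generalization bound obtained through an efficiently computable surrogate adversarial loss is trivial. Our main tool is a reduction from satisfiability to codes that can be decoded efficiently although their distance is hard to certify.
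\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks that classify natural inputs accurately can often be fooled by very small perturbations~\cite{szegedy}. Many proposed defenses were later broken by stronger attacks~\cite{athalye}, and this has created a demand for \emph{certified} defenses, which prove that a prediction is stable on a whole neighborhood of the input. Linear programming~\cite{wong}, semidefinite programming~\cite{raghunathan} and randomized smoothing~\cite{lecuyer,cohen} all give such proofs. For $\ell_\infty$ attacks on high-dimensional data, the accuracy that they certify remains well below the accuracy that adversarially trained networks~\cite{madry} retain under the best known attacks.

Certificates also enter the theory of robust generalization. For a classifier $g$ and a distribution $\D$ of labeled examples, the quantity of interest is the adversarial risk
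\begin{equation}\label{eq:risk}
\PP_{(\x,y)\sim\D}\{\exists\,\x' \text{ s.t. } \|\x'-\x\|\le r,\ g(\x')\ne y\}.
\end{equation}
The event in~\eqref{eq:risk} is hard to test, even on one example. Yin, Ramchandran and Bartlett~\cite{yin} therefore bound the risk of a neural network through a \emph{surrogate adversarial loss}, an efficiently computable upper bound on the indicator of this event. They point out that the value of this approach depends on the tightness of the surrogate. The statistical side of the problem has advanced greatly since then (Section~\ref{sec:related}), but a bound that can be evaluated on a sample still needs a certificate for the sample points.

It is not necessary to certify every robust network. One can change the architecture, train against the certifier, or design a new certifier for the data at hand. The question that matters is thus about tasks. \emph{If a small network solves a task robustly at radius $\epsilon$, at what radius can some classifier for that task be certified efficiently?} The NP-hardness of verifying a given network~\cite{katz} does not answer this question, and neither does a lower bound for a particular method. In this paper we answer it for every $\ell_p$ attack, up to a factor $d^{\delta}$ with $\delta>0$ arbitrarily small.

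\subsection{Our Contributions}
Let $\kappa=\max\{1/2,1/p\}$. A standard smoothing argument gives a certified classifier at radius $\Omega(\epsilon/d^{\kappa})$. We show that no method achieves a better exponent.
\begin{itemize}
\item Unless $\NP\subseteq\Ppoly$, there are tasks that a small ReLU network solves perfectly at radius $\epsilon$, and on which every polynomial-size certifier, for any classifier, is at chance level at radius $\epsilon/d^{\kappa-\delta}$. For $\ell_\infty$ attacks on $[0,1]^d$ we can take $\epsilon=0.49$. Unless $\NP\subseteq\coNPpoly$, short robustness proofs do not even exist, in any efficiently checkable proof system. A loss of $d^{1/2-\delta}$ occurs for every norm that is within polynomial factors of the Euclidean norm.
\item If one-way functions exist, the tasks can be sampled and the robust network can be written down in polynomial time. On these tasks, every efficient surrogate loss gives a trivial risk bound for every small network, whereas minimizing the exact adversarial loss generalizes from polynomially many examples.
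\item These results rest on an unconditional reduction from a Boolean formula to a labeled code of length $N$. If the formula is satisfiable, every codeword is within distance $N^{\delta}$ of all the classes. If it is not, one polynomial-time algorithm recovers the label after any $N^{1-\delta}$ errors.
\end{itemize}

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$, use boldface for vectors and matrices, and let $\mathbf 1$ be the all-one vector. The ReLU function is $\rho(a)=\max\{a,0\}$. The margin of a score vector $\z\in\R^K$ at a label $y$ is $M(\z,y)=z_y-\max_{y'\neq y}z_{y'}$. The \emph{size} of a network with rational weights and biases is the bit length of its description. The number of classes $K\ge2$ is a fixed power of two, and $\kappa=\max\{1/2,1/p\}$ throughout.

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines certifiers. Section~\ref{sec:price} states the bounds on certification, and Section~\ref{sec:codes} presents the reduction behind them. We conclude in Section~\ref{sec:conclusions}. The proofs are in the appendices.

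\section{Related Work}\label{sec:related}
The closest results are those of Blum et al.~\cite{blum}, Kumar et al.~\cite{kumar} and Yang et al.~\cite{yang}. They show that randomized smoothing with noise of constant scale is limited to $\ell_\infty$ radii of order $d^{-1/2}$. Our work differs in two respects.
\begin{itemize}
\item Their bounds concern certificates obtained by adding noise, and leave open whether a different method avoids the dimension dependence. Ours apply to every efficient method, including methods that inspect the weights and know the distribution.
\item Our bounds hold on tasks for which a small network is robust at almost the largest possible radius. The loss is therefore caused by certification alone.
\end{itemize}

\paragraph{Limits of verification}
Verifying a given ReLU network is hard, both exactly~\cite{katz} and approximately~\cite{weng}, and a given network can hide an undetectable backdoor~\cite{goldwasser}. These results allow another network for the same task to be easy to certify. Convex relaxations have limited precision~\cite{salman,mao} and restrict what can be represented exactly~\cite{mirman,baader24}. Baader, Mirman and Vechev~\cite{baader20} ask whether certified training faces a fundamental limit, and prove universal approximation by interval-certified networks of unrestricted size. Wang et al.~\cite{wang} show that constructing such approximations is computationally hard. We give a limit for all certifiers of polynomial size, however they are constructed.

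\paragraph{Adversarially robust generalization}
Surrogate losses were analyzed in~\cite{yin,khim}, and the Rademacher complexity of the exact adversarial loss in~\cite{awasthi,xiao}. VC classes are robustly learnable~\cite{mhs}, and recent work shows that a sample size linear in the VC dimension suffices~\cite{montasser,hanneke}. The results for the exact loss do not address the cost of evaluating it.

\paragraph{Computational barriers to robustness}
Codes and cryptography give tasks on which robust classifiers are hard to learn or to evaluate~\cite{bubeck,degwekar}, and tasks on which a bounded attacker is weaker than an unbounded one~\cite{garg}. On our tasks, robust classification against an unbounded attacker is easy.

\paragraph{Codes and lattices}
The nearest codeword and closest vector problems are classically hard to approximate within almost polynomial factors~\cite{abss,dkrs}. Polynomial factors were announced in~\cite{openai}. From that work we borrow the ideas of testing power sums of a sparse table and of splitting a table among the ways to satisfy a clause. We also use the correlated polynomials of Parvaresh and Vardy~\cite{pv,guv} and the method of error locators~\cite{pellikaan}. Our reduction implies hardness of the nearest codeword problem within $N^{1-\delta}$, for which we claim no priority. The additional property that we need, and prove, is efficient decoding of the no-instances. The smoothing bound plays the role that the protocol of Goldreich and Goldwasser~\cite{gg} plays for lattices, and we pass between norms by embeddings, as Regev and Rosen~\cite{rr} do.

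\section{Problem Setup}\label{sec:setup}
Fix a norm $\|\cdot\|$ on $\R^d$. A \emph{task} is a distribution $\D$ on $[0,1]^d\times[K]$. To pass examples to algorithms, we assume that each feature has $d$ binary digits after the point. Perturbations are arbitrary real vectors. A network $f:\R^d\to\R^K$ is \emph{$\epsilon$-robust} at $(\x,y)$ if
\[
M(f(\x'),y)\ge1\qquad\text{for all }\x'\in\R^d\text{ with }\|\x'-\x\|\le\epsilon .
\]

A \emph{certifier at radius $r$} is a Boolean circuit $V$ for which there is a classifier $g:[0,1]^d\to[K]$ such that, for all inputs $(\x,y)$,
\begin{equation}\label{eq:sound}
V(\x,y)=1\quad\Longrightarrow\quad g(\x')=y\ \text{ for all }\x'\in[0,1]^d\text{ with }\|\x'-\x\|\le r .
\end{equation}
Its \emph{certified accuracy} is $\PP_{(\x,y)\sim\D}\{V(\x,y)=1\}$. Some constant classifier always has certified accuracy at least $1/K$.

This definition asks only that the certifier never make a false claim. It may reject robust points, and it need only work for one classifier. That classifier need not be a network or even be computable. Both may depend on $\D$ in any way, so there is no limit on data or training time. Any sound polynomial-time verifier, applied to a network of polynomial size, gives a certifier of polynomial size.

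Randomized methods are covered too. Suppose that a method accepts each false claim with probability at most $\alpha$, and let $\gamma>0$. By repeating it $\poly(d,1/\gamma)$ times and fixing the coins, we get a circuit that accepts all inputs with acceptance probability at least $\alpha+\gamma$ and none with acceptance probability at most $\alpha$. Such coins exist by Hoeffding's inequality and a union bound over the inputs. This circuit is a certifier, and its certified accuracy is smaller by at most $\alpha+\gamma$.

We also consider \emph{proof-checking certifiers}. These are circuits with an additional input, and we set $V(\x,y)=1$ if some value of that input makes the circuit accept. The additional input could be a dual solution, a branch-and-bound tree or a formal proof. The cost of finding it is not counted.

\section{The Price of Certification}\label{sec:price}

\subsection{Upper Bound}
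We begin with what can always be achieved. The following is a deterministic form of randomized smoothing~\cite{lecuyer,cohen}, with the noise distribution of~\cite{korw}. We do not regard it as new.

\begin{theorem}\label{thm:upper}
Consider the $\ell_p$ norm, $1\le p\le\infty$. Let $f$ be a ReLU network of size $s$, and let $0<\epsilon\le d$. There is a certifier of size $\poly(s,d)$ at radius $\epsilon/(8d^{\kappa})$ that accepts every $(\x,y)$ at which $f$ is $\epsilon$-robust. Its classifier is given by a ReLU network of size $\poly(s,d)$.
\end{theorem}

A proof is included in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}
Our first main result shows that the exponent in Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}[\textbf{Main Result 1}]\label{thm:main}
Consider the $\ell_p$ norm, $1\le p\le\infty$, and fix $\delta>0$. Suppose that $\NP\not\subseteq\Ppoly$. Then there are an infinite set of dimensions $d$, a function $S(d)=d^{\omega(1)}$, and for each such $d$ a task $\D$, a radius $\epsilon>0$ and a ReLU network $f$ of size $\poly(d)$ such that:
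\begin{enumerate}
\item[(i)] $f$ is $\epsilon$-robust at every point in the support of $\D$;
\item[(ii)] every certifier of size at most $S(d)$ at radius $\epsilon/d^{\kappa-\delta}$ has certified accuracy at most $1/K+1/S(d)$.
\end{enumerate}
For $p=\infty$ we can take $\epsilon=0.49$. If $\NP\not\subseteq\coNPpoly$, the same statement holds for proof-checking certifiers.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Both assumptions hold unless the polynomial hierarchy collapses. If 3SAT needs circuits of size $2^{n^{\Omega(1)}}$, the proof gives $S(d)=2^{d^{\Omega(1)}}$ in (ii).

The assumption $\NP\not\subseteq\Ppoly$ cannot be weakened. For $p=\infty$, the existence of an adversarial example is an $\NP$ statement, since one can guess an activation pattern and a competing class and then solve a linear program. So if $\NP\subseteq\Ppoly$, every small network has a small certifier at its full radius. We obtain a dichotomy: in the worst case, $\ell_\infty$ certification either costs nothing or costs a factor $d^{1/2-o(1)}$.

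The tasks in Theorem~\ref{thm:main} come from an existence argument. One-way functions make them explicit.

\begin{theorem}[\textbf{Main Result 2}]\label{thm:explicit}
Fix $p$ and $\delta$ as above, and suppose that there are one-way functions secure against circuits of polynomial size. For an infinite set of dimensions $d$, there are a task $\D$ that can be sampled in polynomial time, a ReLU network $f$ that can be constructed in polynomial time, and a radius $\epsilon>0$ such that:
\begin{enumerate}
\item[(i)] $f$ is $\epsilon$-robust with probability $1-d^{-\omega(1)}$ over $\D$;
\item[(ii)] every polynomial-size family of certifiers at radius $\epsilon/d^{\kappa-\delta}$ has certified accuracy at most $1/K+d^{-\omega(1)}$.
\end{enumerate}
For $p=\infty$ we can take $\epsilon=0.49$.
\end{theorem}

We prove this in Appendix~\ref{app:explicit}. One might hope for a norm that is better suited to certification than the $\ell_p$ norms. The next result, proved in Appendix~\ref{app:norms}, shows that the exponent $1/2$ is always incurred.

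\begin{cor}\label{cor:norms}
For each $d$, let $\|\cdot\|$ be any norm on $\R^d$ that is within a factor $\poly(d)$ of the Euclidean norm. Then Theorem~\ref{thm:main} holds for these norms, with $1/2$ in place of $\kappa$.
\end{cor}

\subsection{Surrogate Adversarial Losses}
A surrogate adversarial loss at radius $r$ is a function $\widehat\ell(f,\x,y)\ge0$ that is at least $1$ whenever the network $f$ misclassifies a point within distance $r$ of $\x$. We call it \emph{efficient} if it can be computed to within $1/d$ in polynomial time.

\begin{cor}\label{cor:surrogate}
On the tasks of Theorem~\ref{thm:main} or~\ref{thm:explicit}, every efficient surrogate at radius $\epsilon/d^{\kappa-\delta}$ and every family of networks $f'$ of polynomial size satisfy
\[
\EE_{(\x,y)\sim\D}\,\widehat\ell(f',\x,y)\ge1-1/K-o(1).
\]
\end{cor}

Indeed, accepting when the computed value is below $1-1/d$ defines a certifier, and $\widehat\ell\ge1-2/d$ at every rejected point. So a margin bound that passes through the population surrogate risk, as in~\cite{yin}, cannot beat a constant classifier on these tasks, whatever the sample size and regularization.

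The exact loss behaves very differently. Let $s=\poly(d)$ be the size of $f$ in Theorem~\ref{thm:main}. By a union bound over the $2^{O(s)}$ networks of that size, every such network that is $\epsilon$-robust on $O(s/\gamma)$ random examples has adversarial risk at most $\gamma$ at the full radius $\epsilon$, with high probability.

\section{Codes That Are Easy to Decode and Hard to Certify}\label{sec:codes}
Because the classifier in~\eqref{eq:sound} is arbitrary, the only fact we can use about a certifier is that it never accepts two nearby points with different labels. The hardness must therefore lie in the distance between the classes. At the same time, a small network must classify correctly under all large perturbations. The next theorem meets both requirements in Hamming space. A \emph{formula of size $n$} is a conjunction of $n$ clauses, each with three literals, on $n$ variables.

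\begin{theorem}[\textbf{Main Result 3}]\label{thm:codes}
Fix an integer $m\ge1$. For all large $n$ there are integers
\[
t=\Theta(n^{m^2}),\qquad k=O(n^{m+5}),\qquad t\le N=O(n^{m+4}\,t),
\]
with $N$ a power of two, and a polynomial-time algorithm $\mathrm{Dec}:\F_2^N\to[K]$ with the following property. From a formula $\varphi$ of size $n$ one can compute in polynomial time an affine subspace $C_\varphi\subseteq\F_2^N$ and an affine label map $y_\varphi:C_\varphi\to\F_2^{\log_2K}\cong[K]$ such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, then $\mathrm{Dec}(\z)=y_\varphi(\vc)$ whenever $\vc\in C_\varphi$ and $\z$ differs from $\vc$ in at most $t$ places.
\item[(b)] If $\varphi$ is satisfiable, there are $\w_1,\dots,\w_K$, at pairwise Hamming distance at most $k$, such that for every $\vc\in C_\varphi$ the points $\vc+\w_1,\dots,\vc+\w_K$ lie in $C_\varphi$ and have distinct labels.
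\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:codes} in Appendix~\ref{app:codes}. As $m$ grows, $t=N^{1-O(1/m)}$ and $k=N^{O(1/m)}$.

The construction has two levels. An assignment is stored in one element $\alpha$ of an exponentially large field, and is represented by the sequence $1,\alpha,\alpha^2,\dots$. We write linear equations whose only linearly recurrent solutions are combinations of satisfying assignments. The equations have low degree, because taking every second term of the sequence squares $\alpha$, and repeated squaring gives access to its bits. At the second level, a sequence is stored as the moments of a table. Geometric sequences have very sparse tables, while any $t$ errors in a table can be converted into a linearly recurrent error of order at most $2t$. The decoder may be unable to identify this error, but it can identify its effect on the label.

\section{Conclusions}\label{sec:conclusions}
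We have determined the exponent of the worst-case gap between robustness and efficiently certified robustness, under the weakest possible complexity assumption. For $\ell_\infty$ attacks it is $1/2$. Smoothing attains it, and no change of architecture, training procedure or surrogate loss improves it. Our tasks are artificial and the bounds are asymptotic, so they do not measure the gap on natural images. They do show that any general method with a better exponent must use properties of the data beyond the existence of a small robust network. It remains open to remove the factor $d^{\delta}$, and to find the exponent when the robust network has constant depth.

\begin{thebibliography}{99}\small
\bibitem{abss} S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{JCSS}, 1997.
\bibitem{athalye} A. Athalye, N. Carlini, and D. Wagner. Obfuscated gradients give a false sense of security. \emph{ICML}, 2018.
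\bibitem{awasthi} P. Awasthi, N. Frank, and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. \emph{ICML}, 2020.
\bibitem{baader20} M. Baader, M. Mirman, and M. Vechev. Universal approximation with certified networks. \emph{ICLR}, 2020.
\bibitem{baader24} M. Baader, M. N. M\"uller, Y. Mao, and M. Vechev. Expressivity of ReLU-networks under convex relaxations. \emph{ICLR}, 2024.
\bibitem{blum} A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 2020.
\bibitem{bs} J. Bourgain and S. J. Szarek. The Banach--Mazur distance to the cube and the Dvoretzky--Rogers factorization. \emph{Israel J. Math.}, 1988.
\bibitem{bubeck} S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{cohen} J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
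\bibitem{degwekar} A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
\bibitem{dkrs} I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. \emph{Combinatorica}, 2003.
\bibitem{garg} S. Garg, S. Jha, S. Mahloujifar, and M. Mahmoody. Adversarially robust learning could leverage computational hardness. \emph{ALT}, 2020.
\bibitem{gg} O. Goldreich and S. Goldwasser. On the limits of nonapproximability of lattice problems. \emph{JCSS}, 2000.
\bibitem{goldwasser} S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem{guv} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{JACM}, 2009.
\bibitem{hanneke} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
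\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{katz} G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.
\bibitem{khim} J. Khim and P.-L. Loh. Adversarial risk bounds for binary classification via function transformation. arXiv:1810.09519, 2018.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
\bibitem{kumar} A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.
\bibitem{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE S\&P}, 2019.
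\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{mao} Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. \emph{ICLR}, 2026.
\bibitem{massey} J. L. Massey. Shift-register synthesis and BCH decoding. \emph{IEEE Trans. Inf. Theory}, 1969.
\bibitem{mirman} M. Mirman, M. Baader, and M. Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
\bibitem{montasser} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{mhs} O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{openai} OpenAI. Ten advances in mathematics and theoretical computer science (chapter on the closest vector problem). Manuscript, 2026.
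\bibitem{pv} F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami--Sudan radius in polynomial time. \emph{FOCS}, 2005.
\bibitem{pellikaan} R. Pellikaan. On decoding by error location and dependent sets of error positions. \emph{Discrete Math.}, 1992.
\bibitem{raghunathan} A. Raghunathan, J. Steinhardt, and P. Liang. Certified defenses against adversarial examples. \emph{ICLR}, 2018.
\bibitem{rr} O. Regev and R. Rosen. Lattice problems and norm embeddings. \emph{STOC}, 2006.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. \emph{NeurIPS}, 2019.
\bibitem{shoup} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 1990.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{wang} Z. Wang, A. Albarghouthi, G. Prakriya, and S. Jha. Interval universal approximation for neural networks. \emph{POPL}, 2022.
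\bibitem{weng} T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. \emph{ICML}, 2018.
\bibitem{wong} E. Wong and J. Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
\bibitem{xiao} J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. \emph{COLT}, 2024.
\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. \emph{ICML}, 2020.
\bibitem{yin} D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. \emph{ICML}, 2019. arXiv:1810.11914.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $a=\epsilon d^{-1/p}$, and let $\Psi(\z)=\prod_i a^{-1/2}\cos(\pi z_i/(2a))$ on $[-a,a]^d$, extended by zero. Let $\boldsymbol\eta$ have density $\Psi^2$, so that $\|\boldsymbol\eta\|_p\le\epsilon$. The partial derivatives of $\Psi$ are orthogonal in $L^2$, and each has norm $\pi/(2a)$. By Cauchy--Schwarz, the total variation distance between $\boldsymbol\eta$ and $\boldsymbol\eta+\vv$ is at most
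\[
\|\Psi-\Psi(\cdot-\vv)\|_{L^2}\le\frac{\pi\|\vv\|_2}{2a}\le\frac{\pi d^{\kappa}\|\vv\|_p}{2\epsilon}.
\]
This is less than $0.2$ when $\|\vv\|_p\le\epsilon/(8d^\kappa)$.

Define $v_y(\z)=\min\{1,\rho(M(f(\z),y))\}$. These functions are computed by small ReLU networks, are $2^{O(s)}$-Lipschitz, and sum to at most $1$. Apply Hoeffding's inequality on a grid of $2^{O(sd)}$ points. It gives $T=O(sd)$ vectors $\boldsymbol\eta_j\in[-a,a]^d$, which we may round toward zero to $\poly(s,d)$ bits, such that
\[
g_y(\x):=\frac1T\sum_{j=1}^Tv_y(\x+\boldsymbol\eta_j)
\]
is within $0.1$ of $\EE\,v_y(\x+\boldsymbol\eta)$ for all $\x\in[0,1]^d$ and all $y$.

Let $V$ accept when $g_y(\x)=1$. This holds whenever $f$ is $\epsilon$-robust at $(\x,y)$. If $V$ accepts and $\x'\in[0,1]^d$ is within $\epsilon/(8d^\kappa)$ of $\x$, then $g_y(\x')\ge1-0.1-0.2-0.1>1/2$. Hence $y$ has the largest score at $\x'$. \qed

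\section{Lower Bounds for Certifiers}\label{app:lower}
In this appendix we assume Theorem~\ref{thm:codes} and use its notation.

\subsection{From Codes to Tasks}
\begin{lemma}\label{lem:embed}
For each $p$ there are a dimension $d$ with $N\le d=O(N\log N)$, a map $\vc\mapsto\x(\vc)$ from $\{0,1\}^N$ to $[0,1]^d$, a ReLU network $\psi:\R^d\to\R^N$, and radii with $\epsilon/r_0=\Omega(t^\kappa/k)$, such that:
\begin{enumerate}
\item[(i)] if $\vc$ and $\vc'$ differ in at most $k$ places, then $\|\x(\vc)-\x(\vc')\|_p\le r_0$;
\item[(ii)] if $\|\x'-\x(\vc)\|_p\le\epsilon$, then $|\psi(\x')_i-c_i|\le1/4$ for all but at most $t$ indices $i$.
\end{enumerate}
The map and the network are computable in polynomial time, and $\epsilon=0.49$ if $p=\infty$.
\end{lemma}
\begin{proof}
For $p\le2$, take both maps to be the identity, with $\epsilon=t^{1/p}/4$ and $r_0=k^{1/p}$.

For $p>2$, let $\matH$ be the $N\times N$ Hadamard matrix, so that $\matH^\top\matH=N\mathbf I$. The entries of $\matH\vc$ are integers in $[-N,N]$, and changing $k$ bits changes each by at most $k$. For (ii) it suffices to show $\|\psi(\x')-\vc\|_2\le\sqrt t/4$.

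If $2<p<\infty$, let $\x(\vc)=(\matH\vc+N\mathbf 1)/(2N)$ and let $\psi$ be its affine inverse. Then
\[
\|\psi(\x')-\vc\|_2=2\sqrt N\,\|\x'-\x(\vc)\|_2\le2N^{1-1/p}\|\x'-\x(\vc)\|_p .
\]
So we can take $\epsilon=\sqrt t\,N^{1/p-1}/8$ and $r_0=kN^{1/p-1}/2$.

If $p=\infty$, we fold each entry of $\matH\vc$ into a few coordinates. Let $\Delta$ be the largest power of two that is at most $\sqrt t/8$. For $0\le j\le\log_2N$ and $0\le i<8$, define
\[
I_{j,i}=\{a\in\mathbb Z:\lfloor a/(2^j\Delta)\rfloor\equiv i \pmod 8\},\qquad
\Gamma_{j,i}(a)=\min\{1,\operatorname{dist}(a,I_{j,i})/\Delta\}.
\]
The vector $\Gamma(a)$ is $(1/\Delta)$-Lipschitz in $\ell_\infty$. Suppose that $a,a'\in[-N,N]$ and $|a-a'|\ge2\Delta$, and choose $j$ with $2^{j+1}\Delta\le|a-a'|<2^{j+2}\Delta$. The block indices of $a$ and $a'$ at scale $j$ differ by $2$, $3$ or $4$. So $a'$ is at distance at least $\Delta$ from the set $I_{j,i}$ containing $a$, and $\|\Gamma(a)-\Gamma(a')\|_\infty=1$.

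Let $\x(\vc)$ list the vectors $\Gamma((\matH\vc)_l)$ for $l\in[N]$. Then (i) holds with $r_0=k/\Delta$. The function
\[
\widehat a(\z)=\max_{a'\in\mathbb Z,\ |a'|\le N}\Big(a'-100N\rho\big(\|\z-\Gamma(a')\|_\infty-0.49\big)\Big)
\]
is a ReLU network of polynomial size. Suppose that $\|\z-\Gamma(a)\|_\infty\le0.49$. The term $a'=a$ equals $a$, and every term with $a'\ge a+2\Delta$ is at most $a'-2N\le a$. Thus $|\widehat a(\z)-a|\le2\Delta$. Let $\psi$ apply $\widehat a$ to each of the $N$ groups and multiply the result by $\matH^\top/N$. Its Euclidean error is at most $2\Delta\le\sqrt t/4$.
\end{proof}

Fix $m$ with $(2m+10)/m^2<\delta$. Since $t\le d=O(n^{m+5}t)$, we have for large $n$
\[
\epsilon/r_0=\Omega(d^{\kappa}n^{-2m-10})\ge d^{\kappa-\delta}.
\]
A certifier at radius $\epsilon/d^{\kappa-\delta}$ is therefore a certifier at radius $r_0$. Let $\D_\varphi$ be the law of $(\x(\vc),y_\varphi(\vc))$ for uniform $\vc\in C_\varphi$. Let $a_V(\varphi)$ be the certified accuracy of $V$ on $\D_\varphi$.

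\begin{lemma}\label{lem:tasks}
One can construct in polynomial time a ReLU network $f$ that is $\epsilon$-robust on the support of $\D_\varphi$ for every unsatisfiable $\varphi$ of size $n$. For every satisfiable $\varphi$ and every certifier $V$ at radius $r_0$, proof-checking or not, $a_V(\varphi)\le1/K$.
\end{lemma}
\begin{proof}
Write $\mathrm{Dec}$ as a circuit of AND and NOT gates with one-hot output. Implement the gates by $\rho(a+b-1)$ and $1-a$. They are exact on Boolean inputs and keep all values in $[0,1]$.

Split $[1/4,3/4]$ into $2N+1$ equal intervals. For each interval, take the ramp function that is $0$ to its left, $1$ to its right and linear on it. Apply the ramp to each coordinate of $\psi(\x')$ and feed the result to a copy of the circuit. Let $f$ be the sum of the outputs of all copies.

Suppose that $\varphi$ is unsatisfiable, $\vc\in C_\varphi$ and $\|\x'-\x(\vc)\|\le\epsilon$. At least $N+1$ intervals have no coordinate of $\psi(\x')$ in their interior. Each of the corresponding copies receives a Boolean vector within Hamming distance $t$ of $\vc$, and outputs $y_\varphi(\vc)$. The other copies add at most $N$ to any score. So the margin is at least $1$.

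Now let $\varphi$ be satisfiable. The points $\x(\vc+\w_j)$, $j\in[K]$, are within $r_0$ of each other and have distinct labels. By~\eqref{eq:sound}, $V$ accepts at most one of these $K$ examples. For uniform $\vc$ each of them has law $\D_\varphi$, so $Ka_V(\varphi)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For a nonempty set $\Phi$ of unsatisfiable formulas of size $n$, let $\D_\Phi$ be the uniform mixture of the $\D_\varphi$, $\varphi\in\Phi$. Every such task satisfies (i) by Lemma~\ref{lem:tasks}. Let $S\ge d$, and suppose that
\begin{quote}
$(\ast)$ every $\D_\Phi$ has a certifier at radius $r_0$ of size at most $S$ with certified accuracy greater than $1/K+1/S$.
\end{quote}
We show that unsatisfiability of formulas of size $n$ is then decided by a circuit of size $\poly(n,S)$.

Start with the set $\Phi$ of all unsatisfiable formulas, and take $V$ from $(\ast)$. At least a fraction $1/(2S)$ of the $\varphi\in\Phi$ have $a_V(\varphi)\ge1/K+1/(2S)$. Remove them and repeat. There are at most $2^{n^2}$ formulas, so this ends with a list of $O(Sn^2)$ certifiers. Over this list,
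\[
\max_Va_V(\varphi)\ge\frac1K+\frac1{2S}\ \text{ if $\varphi$ is unsatisfiable},\qquad
\max_Va_V(\varphi)\le\frac1K\ \text{ otherwise},
\]
where the second bound is Lemma~\ref{lem:tasks}.

Given $\varphi$, we can sample $\D_\varphi$ in polynomial time. By Hoeffding's inequality and a union bound, there is one choice of coins for $\poly(n,S)$ samples that estimates $a_V(\varphi)$ to within $1/(5S)$ for all $\varphi$ and all $V$ in the list. Fix these coins, and accept $\varphi$ if some estimate is at least $1/K+1/(4S)$. This circuit accepts exactly the unsatisfiable formulas.

If $\NP\not\subseteq\Ppoly$, it follows that for each integer $c\ge1$, statement $(\ast)$ fails with $S=d^c$ for infinitely many $n$. Choosing one such $n$ for each $c$, with increasing dimensions, proves (ii).

The circuit above is monotone in the outputs of the certifiers. For proof-checking certifiers, we can therefore guess a proof for each call and obtain a nondeterministic circuit for unsatisfiability. Polynomial size would imply $\NP\subseteq\coNPpoly$, which proves the last claim. \qed

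\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
By~\cite{hill}, the assumption gives a polynomial-time generator $G:\{0,1\}^l\to\{0,1\}^{2l}$ whose output polynomial-size circuits distinguish from uniform only with advantage $l^{-\omega(1)}$. For $u\in\{0,1\}^{2l}$, the Cook--Levin reduction gives a formula $\varphi_u$ of size $n=\poly(l)$, $n\ge l$, that is satisfiable exactly when $u$ is in the range of $G$. Let $\D$ draw a uniform $u$ and then an example from $\D_{\varphi_u}$.

The formula is unsatisfiable with probability at least $1-2^{-l}$, so (i) follows from Lemma~\ref{lem:tasks}. For (ii), consider the test that, given $u$, draws an example from $\D_{\varphi_u}$ and runs $V$. On outputs of $G$ it accepts with probability at most $1/K$, again by Lemma~\ref{lem:tasks}. On uniform $u$ its acceptance probability is the certified accuracy on $\D$, which is thus at most $1/K+l^{-\omega(1)}$. \qed

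\subsection{Proof of Corollary~\ref{cor:norms}}\label{app:norms}
Only Lemma~\ref{lem:embed} depends on the norm, and Theorem~\ref{thm:main} needs its maps only to have polynomial size. Take $d=2N$. The proportional Dvoretzky--Rogers theorem~\cite{bs} states that the identity $\ell_2^N\to\ell_\infty^N$ factors through any normed space of dimension $2N$, with the product of the two operator norms at most a universal constant $C$. Apply it to the dual norm and take adjoints. We obtain matrices with
\[
\mathbf P\mathbf T=\mathbf I_N,\qquad\|\mathbf T\vv\|\le\|\vv\|_1,\qquad\|\mathbf P\z\|_2\le C\|\z\| .
\]
Their entries are at most $\poly(d)$. Choose $\eta=1/\poly(d)$ so that $\x(\vc)=\frac12\mathbf 1+\eta\mathbf T\vc$ lies in $[0,1]^d$, and let $\psi(\x')=\mathbf P(\x'-\frac12\mathbf 1)/\eta$. Take $\epsilon=\eta\sqrt t/(8C)$ and $r_0=2\eta k$. Then the bound in (i) and the bound $\|\psi(\x')-\vc\|_2\le\sqrt t/4$ both hold with a factor two to spare. This slack allows us to round $\x(\vc)$ and the weights of $\psi$ to $O(\log d)$ bits. \qed

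\section{Proof of Theorem~\ref{thm:codes}}\label{app:codes}
Let $h$ be the least power of two with $h\ge n^m$, and let $q$ be the least power of two with $q>3mhn$. Put
\[
D=h^m,\qquad t=D/32,\qquad\lambda=n\log_2q .
\]
Let $\F=\F_q(\theta)$ be an extension of $\F_q$ of degree $n$, so $|\F|=2^\lambda$. In characteristic two, such fields can be constructed in deterministic polynomial time~\cite{shoup}. Let $\Tr(Y)=\sum_{s<\lambda}Y^{2^s}$, and fix $b_1,\dots,b_n\in\F$ that are linearly independent over $\F_2$. The trace form is nondegenerate, so $\alpha\mapsto(\Tr(b_i\alpha))_{i\in[n]}$ maps $\F$ onto $\{0,1\}^n$.

\subsection{Equations for Recurrent Sequences}
Let $\Rec$ be the space of $\F$-linear functionals $U:\F[Y]\to\F$ that vanish on all multiples of some nonzero polynomial $A$. We say that $A$ \emph{annihilates} $U$, and call the least degree of an annihilator the \emph{order} of $U$. Equivalently, the sequence $U(1),U(Y),U(Y^2),\dots$ satisfies a linear recurrence. Algorithms represent $U$ by an annihilator and the initial values. For example, the evaluation $\ev_\alpha(P)=P(\alpha)$ has order one. For $a\in\F[Y]$, define two $\F$-linear operations:
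\[
(aU)(P)=U(aP),\qquad(\sigma U)(P)=U(P(Y^2)).
\]
Neither increases the order. Indeed, if $A$ annihilates $U$, then it annihilates $aU$. The polynomial $A'$ obtained by squaring the coefficients of $A$ satisfies $A'(Y^2)=A(Y)^2$, so it annihilates $\sigma U$. Also, order is subadditive, and a functional of order at most $j$ that vanishes in degrees below $j$ is zero.

We associate a linear system with $\varphi$. It has one unknown $U_*$, and unknowns $U_{o,s},W_{o,s}$, $0\le s\le\lambda$, for each occurrence $o$ of a literal. If $o$ asks variable $i$ to take the value $\beta\in\{0,1\}$, we impose, for $0\le s<\lambda$,
\begin{gather}
U_{o,s+1}=\sigma U_{o,s},\qquad U_{o,\lambda}=U_{o,0},\label{eq:U}\\
W_{o,0}=\beta U_{o,0},\qquad W_{o,s+1}=\sigma W_{o,s}+\sigma\big(b_i^{2^s}Y\,U_{o,s}\big),\qquad W_{o,\lambda}=0.\label{eq:W}
\end{gather}
For each clause, with occurrences $o_1,o_2,o_3$, we impose
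\begin{equation}\label{eq:clause}
U_*=U_{o_1,0}+U_{o_2,0}+U_{o_3,0}.
\end{equation}
There are $J=1+6n(\lambda+1)$ unknowns, and every equation has at most four terms. By induction on $s$, the recursions give
\begin{equation}\label{eq:unroll}
U_{o,s}(P)=U_{o,0}\big(P(Y^{2^s})\big),\qquad
W_{o,s}(P)=U_{o,0}\Big(\big(\beta+\textstyle\sum_{j<s}(b_iY)^{2^j}\big)P(Y^{2^s})\Big).
\end{equation}

\begin{lemma}\label{lem:system}
If $\varphi$ is satisfiable, the system~\eqref{eq:U}--\eqref{eq:clause} has a solution with $U_*(1)=1$ in which every unknown has the form $c\ev_\alpha$ with $c,\alpha\in\F$. If $\varphi$ is unsatisfiable, every solution in $\Rec^J$ has $U_*=0$.
\end{lemma}
\begin{proof}
Suppose that $\alpha\in\F$ and that $(\Tr(b_i\alpha))_i$ satisfies $\varphi$. Set $U_*=\ev_\alpha$. Set $U_{o,0}=\ev_\alpha$ for one true occurrence in each clause, and $U_{o,0}=0$ for the others. Define the remaining unknowns by~\eqref{eq:unroll}. Those with index $s$ are multiples of $\ev_{\alpha^{2^s}}$. The conditions at $s=\lambda$ hold because $\alpha^{2^\lambda}=\alpha$, and $\beta+\Tr(b_i\alpha)=0$ for a true occurrence.

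Conversely, take any solution in $\Rec^J$, and extend scalars to the algebraic closure of $\F$. Let $A$ annihilate $U_{o,0}$, and let $Q\ge\deg A$ be a power of $2^\lambda$. Iterating~\eqref{eq:U} gives $U_{o,0}(P)=U_{o,0}(P(Y^Q))$. Suppose that $P(\alpha^Q)=0$ for every root $\alpha$ of $A$. Then $P(Y^Q)$ is divisible by each $Y^Q-\alpha^Q=(Y-\alpha)^Q$, and hence by $A$, so $U_{o,0}(P)=0$. It follows that $U_{o,0}$ is a finite combination of evaluations, say $U_{o,0}=\sum_\alpha c_o(\alpha)\ev_\alpha$. By~\eqref{eq:unroll},
\[
0=W_{o,\lambda}=\sum_\alpha c_o(\alpha)\big(\beta+\Tr(b_i\alpha)\big)\ev_{\alpha^{2^\lambda}} .
\]
The map $\alpha\mapsto\alpha^{2^\lambda}$ is injective, and distinct evaluations are linearly independent. So $c_o(\alpha)\ne0$ implies $\Tr(b_i\alpha)=\beta$.

If $U_*\neq0$, choose $\alpha$ with a nonzero coefficient in $U_*$. By~\eqref{eq:clause}, every clause has an occurrence with $c_o(\alpha)\ne0$. Setting variable $i$ to $1$ exactly when $\Tr(b_i\alpha)=1$ then satisfies $\varphi$.
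\end{proof}

The \emph{residuals} of a tuple $E\in\Rec^J$ are the differences between the two sides of each equation when $E$ is substituted for the unknowns. We write $E_*$ for the entry that corresponds to $U_*$.

\begin{lemma}\label{lem:outer}
Let $\varphi$ be unsatisfiable, and let all entries of $E\in\Rec^J$ have order at most $2t$. Then $E_*$ can be computed in polynomial time from $\varphi$ and the residuals of $E$.
\end{lemma}
\begin{proof}
For nonzero $G\in\F_2[Y]$, let $\Rec_G$ be the space of functionals annihilated by $G$. It has dimension $\deg G$. It is closed under both operations, because $G(Y^2)=G(Y)^2$.

A nonzero polynomial over $\F$ divides the product of its $\lambda$ Galois conjugates, which lies in $\F_2[Y]$. So we can compute a nonzero $B_0\in\F_2[Y]$ of polynomial degree that annihilates all residuals. For the same reason, some unknown nonzero $A\in\F_2[Y]$ of degree at most $2t\lambda J$ annihilates all entries of $E$. Put $B=B_0^{2t\lambda J}$, and factor $A=A_1A_2$ over $\F_2$ with $A_1\mid B$ and $\gcd(A_2,B)=1$. By the Chinese remainder theorem, the entries of $E$ lie in
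\[
\Rec_{BA_2}=\Rec_B\oplus\Rec_{A_2}.
\]
Both operations preserve the summands, and the residuals lie in $\Rec_B$. So the component of $E$ in $\Rec_B^J$ has the same residuals as $E$.

We can therefore find, by Gaussian elimination, some $E'\in\Rec_B^J$ with these residuals. Then $E-E'$ solves the system, and Lemma~\ref{lem:system} gives $E_*=E'_*$.
\end{proof}

\subsection{Storing Sequences in Tables}
For $P\in\F[Y_0,\dots,Y_{m-1}]$, let $\overline P(Y)=P(Y,Y^h,\dots,Y^{h^{m-1}})$. For $R\in\F[Y]$ of degree less than $D$, let $R^\sharp$ be obtained by replacing each $Y^j$ with $\prod_iY_i^{j_i}$, where $j_0,\dots,j_{m-1}$ are the digits of $j$ in base $h$. Then $\overline{R^\sharp}=R$, and $R^\sharp$ has total degree less than $mh$.

A \emph{table} is a function $x:\F_q^m\to\F$. We write $\langle x,P\rangle=\sum_ux(u)P(u)$ and define
\[
L_x(R)=\langle x,R^\sharp\rangle\qquad(\deg R<D).
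\]
Call $x$ \emph{$j$-consistent} if $\langle x,P\rangle=0$ for all $P$ of total degree at most $jmh$ with $\overline P=0$. This is a linear condition, given by polynomially many equations. For $\deg A<D$, let $A\cdot x$ be the table $u\mapsto A^\sharp(u)x(u)$. If $x$ is $3$-consistent, then $A\cdot x$ is $2$-consistent. If $x$ is $2$-consistent, then taking $P=A^\sharp R^\sharp-(AR)^\sharp$ shows that, for $A\neq0$,
\begin{equation}\label{eq:mult}
L_{A\cdot x}(R)=L_x(AR)\qquad\text{whenever }\deg(AR)<D .
\end{equation}

\begin{lemma}\label{lem:sparse}
For all $c,\alpha\in\F$ there is a $3$-consistent table $x$ with at most $q$ nonzero entries such that $L_x=c\ev_\alpha$ in degrees below $D$.
\end{lemma}
\begin{proof}
Choose $F_i\in\F_q[X]$ of degree less than $n$ with $F_i(\theta)=\alpha^{h^i}$, and let $F=(F_0,\dots,F_{m-1})$. Lagrange interpolation gives weights $\omega_a\in\F$ with $\sum_{a\in\F_q}\omega_aG(a)=G(\theta)$ for all $G\in\F[X]$ of degree less than $q$. Put $x(u)=c\sum_{a:F(a)=u}\omega_a$. If $\deg P\le3mh$, then $P(F(X))$ has degree less than $q$, so
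\[
\langle x,P\rangle=c\sum_a\omega_aP(F(a))=c\,P(F(\theta))=c\,\overline P(\alpha).
\]
Both claims follow.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $z=x+e$, where $x$ is $3$-consistent and $e$ has at most $t$ nonzero entries. From $z$ one can compute in polynomial time a functional $Z$ on the polynomials of degree less than $D$ such that $Z-L_x$ is the restriction of an element of $\Rec$ of order at most $2t$.
\end{lemma}
\begin{proof}
By counting dimensions, there is a nonzero $A_0$ of degree at most $t$ with $A_0\cdot e=0$. For this polynomial, $A_0\cdot z=A_0\cdot x$ is $2$-consistent. So by solving a linear system we can find some nonzero $A$ of degree at most $t$ for which $A\cdot z$ is $2$-consistent. Then $A\cdot e=A\cdot z-A\cdot x$ is also $2$-consistent.

Multiplication by $A$ is injective, so we can choose a linear $Z$ with $Z(AR)=L_{A\cdot z}(R)$ whenever $\deg(AR)<D$. If $\deg(AA_0R)<D$, applying~\eqref{eq:mult} to $x$ and to $A\cdot e$ gives
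\begin{align*}
Z(AA_0R)&=L_{A\cdot x}(A_0R)+L_{A\cdot e}(A_0R)\\
&=L_x(AA_0R)+L_{A_0\cdot(A\cdot e)}(R)=L_x(AA_0R).
\end{align*}
Hence $Z-L_x$ is the restriction of $P\mapsto(Z-L_x)(P\bmod AA_0)$, which has order at most $2t$.
\end{proof}

\subsection{The Code and Its Decoder}
Consider tuples $(x_\nu)$ of $3$-consistent tables, one for each of the $J$ unknowns, such that the functionals $L_{x_\nu}$ satisfy~\eqref{eq:U}--\eqref{eq:clause} on all polynomials $P$ of degree less than $D/2$. This is well defined, because $YP(Y^2)$ then has degree less than $D$. These tuples form an $\F$-linear space whose basis can be computed in polynomial time. Fix a surjective $\F_2$-linear map $\pi:\F\to\F_2^{\log_2K}$, and give a tuple the label $\pi(L_{x_*}(1))$.

To obtain $C_\varphi$, write each table entry as $\lambda$ bits in a basis over $\F_2$. Append a description of $\varphi$ by $n^2$ bits, each repeated $2t+1$ times, and pad with zeros to the next power of two. Since $J\lambda=O(n^4)$ and $q=O(hn)$, we have
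\[
N=O(J\lambda q^m+n^2t)=O(n^{m+4}t),\qquad k:=J\lambda q=O(n^{m+5}).
\]

\paragraph{Proof of (b)}
Apply Lemma~\ref{lem:sparse} to each unknown of the solution in Lemma~\ref{lem:system}. This gives a tuple $w$ in our linear space with $L_{w_*}(1)=1$ and at most $Jq$ nonzero entries. Choose $\gamma_1,\dots,\gamma_K\in\F$ with distinct images under $\pi$, and let $\w_j$ be the binary form of $\gamma_jw$, followed by zeros. All $\w_j$ are supported on one set of at most $k$ bits. Adding $\w_j$ preserves $C_\varphi$ and adds $\pi(\gamma_j)$ to the label.

\paragraph{Proof of (a)}
The decoder recovers $\varphi$ by majority vote. Each received table has at most $t$ wrong entries. Lemma~\ref{lem:inner} therefore gives functionals $Z_\nu=L_{x_\nu}+E_\nu$ in degrees below $D$, where each $E_\nu\in\Rec$ has order at most $2t$.

Every residual of $E=(E_\nu)$ has order at most $8t$. In degrees below $D/2=16t$ it equals the corresponding residual of $(Z_\nu)$, which is known. These $16t$ values determine it, because the difference of two candidates has order at most $16t$ and vanishes in degrees below $16t$. It can be found by solving for a recurrence of order at most $8t$, for instance with the Berlekamp--Massey algorithm~\cite{massey}.

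Lemma~\ref{lem:outer} now gives $E_*$, and the decoder outputs
\[
\pi\big(Z_*(1)-E_*(1)\big)=\pi\big(L_{x_*}(1)\big),
\]
which is the correct label. On inputs for which some step has no solution, it outputs a fixed label. Every step takes polynomial time. \qed

\end{document}
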